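# A prediction–correction method for partially pseudomonotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Bnouhachem [J. Glob. Optim. **36**, 351–363 (2006)] proved that a logarithmic-quadratic proximal method converges for solvable, continuous, pseudomonotone variational inequalities on $R^n_+$. We require pseudomonotonicity only on the translates of a known subspace of codimension $m$, together with continuity and a standard condition at infinity. His setting is covered by $m=0$, while for $m\ge1$ the Minty problem may have no solution. We give a method, based on cutting planes and a simplicial search, whose iterates are bounded and cluster only at solutions. The whole sequence converges if $m=0$. For $m=1$, no deterministic method can guarantee this for all continuous operators. If the operator is locally Lipschitz and $m\le1$, the natural residual is brought below $\varepsilon$ with $O(n^2\log^4(C/\varepsilon))$ evaluations, where $C$ depends on the data. If it is locally Lipschitz and $m\ge2$, a merit function extending the dual gap is brought below $\varepsilon$ with $O((C/\varepsilon)^{2(m-1)})$ evaluations. For $n\ge3m$, this exponent is worst-case optimal among deterministic methods.

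**Keywords** Variational inequality · Partially pseudomonotone operator · Prediction–correction method · Evaluation complexity

## 1. Introduction

Given a closed convex set $\Omega\subset R^n$ and a continuous map $F:\Omega\to R^n$, the variational inequality VI$(F,\Omega)$ asks for $x^*\in\Omega$ with

$$F(x^*)^T(y-x^*)\ge0,\qquad\forall y\in\Omega. \tag{1}$$

We study $\Omega=R^n_+$, the complementarity form taken by many equilibrium models. Its solution set $\Omega^*$ is the zero set of the natural residual $\min(x,F(x))$.

Auslender et al. [3] introduced the logarithmic-quadratic proximal (LQP) method for monotone problems. Bnouhachem [4, Theorem 4.2] combined an inexact LQP predictor with a projection. He proved convergence when $F$ is pseudomonotone, $\Omega^*\ne\emptyset$, and the proximal parameters are bounded away from zero.

Later results assume only a *Minty point*, that is, a point $x^*\in\Omega$ with $F(y)^T(y-x^*)\ge0$ for all $y\in\Omega$. Under this assumption, Ye and He [18] and Burachik and Díaz Millán [6] obtained convergent projection methods. Anagnostides et al. [2] solved Lipschitz problems on compact sets in time polynomial in $n$ and $\log(1/\varepsilon)$, and also treated a range of the weak Minty condition.

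We weaken the hypothesis of [4] in another direction. For a given $m\times n$ matrix $A$, we require pseudomonotonicity only between points with $Ax=Ay$. Two examples indicate the scope of this condition.

* It holds for $F=F_0+A^Th$, where $F_0$ is pseudomonotone and $h$ is any continuous map into $R^m$. In particular, $m$ components of a pseudomonotone map may be replaced by arbitrary continuous functions.
* It holds with $m=1$ for the Cournot operator $F_i(x)=c_i'(x_i)-p(\sigma)-x_ip'(\sigma)$, where $\sigma=\sum_jx_j$, the costs $c_i$ are convex and $C^1$, and the price $p$ is nonincreasing and $C^1$.

Searching over a few parameters that carry all the nonconvexity is an established idea. It was used for oligopolies by Murphy et al. [14], for quadratic programs by Vavasis [17], and for games of low rank by Kannan and Theobald [13] and Adsul et al. [1]. Their subproblems are convex programs, whereas here $F$ is a black box and the subproblems are only pseudomonotone.

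This causes a difficulty: convex combinations of points with small residual may have a large residual. We therefore compute approximate Minty points of the subproblems, which can be combined. Under the Minty condition alone, computing such points takes exponentially many evaluations [2, Proposition 1.15].

Our main result, Theorem 4.2, assumes in addition a standard condition at infinity. For $m=0$ it gives the conclusion of [4], by a different method and with no assumption on step sizes. For locally Lipschitz $F$, the number of evaluations is polynomial in $n$ and $\log(1/\varepsilon)$ when $m=1$, although no Minty point need exist. When $m\ge2$, it is of order $\varepsilon^{-2(m-1)}$ for the merit function (4). To our knowledge these bounds for $m\ge1$ are new.

Section 2 contains the assumptions and auxiliary facts. The method is described in Section 3 and its convergence is proved in Section 4. Section 5 gives lower bounds and a comparison with earlier methods.

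## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $P_Q$ for the projection onto a closed convex set $Q$. We put $v_+=\max(v,0)$ and $v_-=\max(-v,0)$. The matrix $A$ is given and, without loss of generality, has orthonormal rows. For $m=0$ the condition $Ax=Ay$ is void.

**Definition 2.1** $F$ is *pseudomonotone on the fibres of $A$* if, for all $x,y\in R^n_+$ with $Ax=Ay$,

$$F(y)^T(x-y)\ge0\ \Rightarrow\ F(x)^T(x-y)\ge0. \tag{2}$$

Exchanging $x$ and $y$ and taking the contrapositive shows that (2) also holds with both inequalities strict. Our assumptions are the following.

**(A1)** $F$ is continuous on $R^n_+$ and pseudomonotone on the fibres of $A$.

**(A2)** There are $u\in R^n_+$ and $R\ge\|u\|_\infty$ such that $F(x)^T(x-u)\ge0$ whenever $x\ge0$ and $\|x\|_\infty>R$.

Condition (A2) is a standard sufficient condition for solvability [8, Section 2.2]. The method does not need to know $u$ or $R$. Under the hypotheses of [4], both assumptions hold with $m=0$ and any $u\in\Omega^*$.

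For a radius $\rho\ge1$, put

$$K=[0,\rho]^n,\quad D=\rho\sqrt n,\quad B=\max_K\|F\|,\quad S=AK,\quad K_s=\{x\in K:Ax=s\}.$$

Let $\omega$ be the modulus of continuity of $F$ on $K$. Since $K$ is convex, $\omega(at)\le(a+1)\omega(t)$ for $a,t\ge0$. By Hoffman's error bound [11], there is $H\ge1$, depending only on $A$, such that

$$\operatorname{dist}(x,K_s)\le H\|Ax-s\|,\qquad x\in K,\ s\in S. \tag{3}$$

If $A$ selects $m$ coordinates, one can take $H=1$. For $x\in K$ define

$$r(x)=x-P_K[x-F(x)],\qquad g(x)=\max_{y\in K_{Ax}}F(y)^T(x-y),\qquad E(x)=g(x)+\|Ar(x)\|. \tag{4}$$

Then $E\ge0$. It is the dual gap function of VI$(F,K)$ when $m=0$, and the norm of the projection residual when $m=n$.

**Lemma 2.1** *For $x\in K$, $r=r(x)$ and $t\in(0,1]$,*

$$\|r\|^2\le g(x)/t+\omega(t\|r\|)\|r\|+BH\|Ar\|. \tag{5}$$

*Hence $E(x)=0$ if and only if $x$ solves VI$(F,K)$, and $E(x^k)\to0$ implies $r(x^k)\to0$. If $F$ is $L$-Lipschitz on $K$, then $\|r\|^2\le2(1+2L+BH)E(x)$.*

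*Proof* Let $p=x-r$. The projection inequality reads

$$F(x)^T(p-y)\le r^T(p-y),\qquad\forall y\in K. \tag{6}$$

Taking $y=x$ gives $\|r\|^2\le F(x)^Tr$. Let $p'$ be the projection of $p$ onto $K_{Ax}$. Then $\|x-p'\|\le\|r\|$, and $\|p-p'\|\le H\|Ar\|$ by (3). For $y=x+t(p'-x)$ we have $tF(y)^T(x-p')\le g(x)$. Now (5) follows from

$$F(x)^Tr=F(y)^T(x-p')+(F(x)-F(y))^T(x-p')+F(x)^T(p'-p).$$

If $E(x^k)\to0$, then (5) gives $\limsup\|r(x^k)\|^2\le D\omega(tD)$ for every $t\in(0,1]$, so $r(x^k)\to0$. In particular, $E(x)=0$ implies $r(x)=0$. Conversely, $r(x)=0$ implies $g(x)=0$ by (2). For the last assertion take $t=1/(1+2L)$. □

The following test will decide whether the box must be enlarged:

$$F(x)^Tx+\tfrac\rho2\|F(x)_-\|_1\ge0. \tag{7}$$

**Lemma 2.2** *If $\rho\ge2R$, every $x\in K$ satisfies (7). For any $\rho$, if $x\in K$ satisfies (7), then*

$$\|\min(x,F(x))\|\le\big(1+2(B+D)/\rho\big)\|r(x)\|.$$

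*Proof* The left side of (7) is the maximum of $F(x)^T(x-y)$ over $y\in[0,\rho/2]^n$. For the first assertion, take $y=x$ if $\|x\|_\infty\le\rho/2$, and $y=u$ otherwise.

If (7) holds, then by (6),

$$\tfrac\rho2\|F(x)_-\|_1\le F(x)^Tx+\rho\|F(x)_-\|_1=\max_{y\in K}F(x)^T(x-y)\le(B+D)\|r(x)\|.$$

Finally, $\min(x_j,F_j(x))$ equals $r_j(x)$ if $F_j(x)\ge0$, and equals $F_j(x)$ otherwise. □

We also use two classical facts. Let $Q$ be a compact convex set of dimension $q\ge1$ with centroid $c$. Put $W_Q(f)=\max_Qf^Ty-\min_Qf^Ty$. If $W_Q(f)>0$, then

$$\operatorname{vol}_q\{y\in Q:f^Ty\le f^Tc\}\le\tfrac23\operatorname{vol}_qQ,\qquad \max_{y\in Q}f^T(y-c)\ge\frac{W_Q(f)}{q+1}. \tag{8}$$

The first inequality is due to Grünbaum [9], with the better constant $1-1/e$. The second is the Minkowski–Radon inequality [5].

## 3. The proposed method

We first describe a procedure $\mathcal M(Q,\delta)$ for one fibre $Q=K_s$ and a tolerance $\delta\in(0,1/2]$. If $Q$ is a single point, it returns that point. Otherwise put

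$$W=W_Q,\qquad\kappa=\frac{\delta}{2(n+1)},\qquad\nu=\Big\lceil3n\log\frac1{\delta\kappa}\Big\rceil,$$

so that $(2/3)^\nu<(\delta\kappa)^n$. Start with $V=Q$ and perform the following two steps $\nu$ times.

**Prediction step.** Let $c$ be the centroid of $V$ and set $U=Q$. Repeat the following at most $\nu$ times. With $w$ the centroid of $U$, compute

$$\tilde x=c+\delta(w-c),\qquad f=F(\tilde x).$$

* If $W(f)=0$, *accept* $c$ and end the step.
* If $W(f)>0$ and $f^T(\tilde x-w)\ge\kappa W(f)$, *reject* $c$ and end the step.
* Otherwise replace $U$ by $\{y\in U:f^T(y-w)\le0\}$.

If all $\nu$ repetitions end in the third case, accept $c$.

**Correction step.** If $c$ was rejected, replace $V$ by $\{y\in V:f^T(y-c)\le0\}$. If $c$ was accepted and $W(c)>0$, replace $V$ by $\{y\in V:c^T(y-c)\le0\}$. If $c$ was accepted and $W(c)=0$, stop and return $c$.

After the $\nu$ rounds, return an accepted point of least norm.

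**Lemma 3.1** *The procedure uses at most $\nu^2=O(n^2\log^2(n/\delta))$ evaluations of $F$. It returns a point $z\in Q$ such that*

$$F(y)^T(z-y)\le D\omega(\delta D)+2\delta DB,\qquad\forall y\in Q, \tag{9}$$

*and $\|z\|\le\|x^*\|+\delta D$ for every solution $x^*$ of VI$(F,Q)$.*

*Proof* We may assume $q=\dim Q\ge1$. Every cut passes through a centroid and is given by a function that is nonconstant on $Q$. Hence $U$ and $V$ keep dimension $q$, and (8) applies to each cut.

We first show that every accepted point $c$ satisfies (9). Suppose that (9) fails for $c$ at some $y$, and let $Y=y+\delta(Q-y)\subset Q$. For $y'\in Y$ and every predictor $\tilde x$ associated with $c$,

$$F(y')^T(\tilde x-y')\ge F(y)^T(c-y)-2\delta DB-D\omega(\delta D)>0.$$

The strict form of (2) gives $f^Ty'<f^T\tilde x$ for all $y'\in Y$. In particular $W(f)>0$, so all $\nu$ repetitions ended in the third case.

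Let $Y'$ be the copy of $Y$ shrunk by the factor $1/2$ about its centroid. By the second inequality in (8), in each repetition

$$\max_{Y'}f^Ty'\le\max_Yf^Ty'-\kappa W(f)<f^T\tilde x-\kappa W(f)<f^Tw.$$

Thus $Y'\subset U$ throughout. Comparing volumes gives $(\delta/2)^q\le(2/3)^\nu$, which contradicts the choice of $\nu$.

Next let $x^*$ solve VI$(F,Q)$; a solution exists because $Q$ is compact and convex. If the procedure stops with $W(c)=0$, then $c^T(x^*-c)=0$, and so $\|c\|\le\|x^*\|$.

Otherwise put $Y^*=x^*+\delta\kappa(Q-x^*)$. At a rejection, (2) gives $f^Tx^*\le f^T\tilde x$, while

$$f^T(c-\tilde x)=\frac\delta{1-\delta}f^T(\tilde x-w)\ge\delta\kappa W(f).$$

Hence $f^Ty\le f^Tx^*+\delta\kappa W(f)\le f^Tc$ for all $y\in Y^*$, so rejections remove no point of $Y^*$. The final set $V$ has smaller volume than $Y^*$. Therefore some accepted $c$ and some $y\in Y^*$ satisfy $c^T(y-c)>0$. This shows that an accepted point exists, and that $\|c\|<\|y\|\le\|x^*\|+\delta D$. □

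We now join the fibres. For $m\ge1$, fix an $m$-simplex $\Sigma_0\subset R^m$ whose interior contains the closed unit ball. Then $S$ lies in the interior of $\Sigma=D\Sigma_0$. Let $\lambda=(\lambda_0,\dots,\lambda_m)$ be the barycentric coordinates of $\Sigma$. Until Section 5, the constants in $O(\cdot)$ depend only on $m$ and the shape of $\Sigma_0$.

Identify $\Sigma$ affinely with $\{t:1\ge t_1\ge\dots\ge t_m\ge0\}$. Let $\mathcal T_N$ be the Freudenthal triangulation cut out by the hyperplanes $t_i\in\mathbb Z/N$ and $t_i-t_j\in\mathbb Z/N$. A *region of level $j$* is an $m$-dimensional intersection of $\Sigma$ with a dyadic cube of side $2^{-j}$ in the coordinates $t$. Each region is the union of at most $2^m$ regions of the next level, which we list in a fixed order.

Choose $\rho_1\ge1$. Iteration $k=1,2,\dots$ uses $\rho=\rho_k$, $N=2^k$ and $\delta=1/N$.

**Step 1.** If $m=0$, set $x^k=\mathcal M(K,\delta)$ and go to Step 4.

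**Step 2.** At each vertex $v$ of $\mathcal T_N$ define $z(v)=\mathcal M(K_{P_S(v)},\delta)$, and extend $z$ affinely on each simplex of $\mathcal T_N$. Define

$$\tau(s)=AP_K[z(s)-F(z(s))],\qquad d(s)=\lambda(s)-\lambda(\tau(s)). \tag{10}$$

The *label* of a vertex $s$ of the finer triangulation $\mathcal T_{N^2}$ is the least index maximizing $d_i(s)$. Labels and values $z(v)$ are computed only when Step 3 needs them, and are then stored.

**Step 3.** Call an $m$-simplex of $\mathcal T_{N^2}$ *complete* if it carries all labels. Call a region *odd* if it contains an odd number of complete simplices. Starting from $\Sigma$, pass $2k$ times to the first odd subregion. Let $s^k$ be a vertex of a complete simplex in the last region, and set $x^k=z(s^k)$.

**Step 4.** Set $\rho_{k+1}=\rho_k$ if $x^k$ satisfies (7), and $\rho_{k+1}=2\rho_k$ otherwise.

**Remark 3.1** Step 3 is well defined. We have $\sum_id_i=0$, and $d_i<0$ on the facet $\lambda_i=0$ because $\tau$ takes values in $S$. Hence label $i$ does not occur on that facet, and $\Sigma$ is odd by Sperner's lemma. Every odd region of level less than $2k$ has an odd subregion.

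Moreover, a complete simplex has exactly one facet labelled $\{1,\dots,m\}$, and every other simplex has zero or two. Thus a region is odd exactly when its boundary contains an odd number of such facets. Only labels on boundaries of regions are needed.

**Remark 3.2** Our bounds count evaluations of $F$. Exact centroids are expensive to compute, and we make no claim about bit complexity.

**Lemma 3.2** *Let $m\ge1$, $s\in\Sigma$, $y\in K$ and $\eta=\delta D+\|Ay-P_S(s)\|$. Then*

$$\|Az(s)-P_S(s)\|=O(\delta D),\qquad F(y)^T(z(s)-y)\le O\big(H(D\omega(\eta)+B\eta)\big). \tag{11}$$

*On each simplex of $\mathcal T_{N^2}$, the map $d$ varies by $O(\theta)$, where $\theta=\delta+\omega(\delta D)/D$.*

*Proof* Let $v$ be a vertex of a simplex of $\mathcal T_N$ containing $s$. Then $Az(v)=P_S(v)$ and $\|P_S(v)-P_S(s)\|=O(\delta D)$. By (3), there is $y_v\in K_{P_S(v)}$ with $\|y-y_v\|=O(H\eta)$. Also,

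$$F(y)^T(z(v)-y)\le F(y_v)^T(z(v)-y_v)+D\omega(\|y-y_v\|)+B\|y-y_v\|.$$

Apply (9) to the first term on the right. This proves (11) with $z(v)$ in place of $z(s)$. Taking the convex combination over $v$ gives (11).

Each simplex of $\mathcal T_{N^2}$ lies in a simplex of $\mathcal T_N$. Up to additive constants, the barycentric coordinates of the latter have the form $\pm Nt_i$ or $N(t_i-t_j)$. They therefore vary by at most $\delta$ on the former. So $z$ varies there by $O(\delta D)$, and $\tau$ by $O(\delta D+\omega(\delta D))$. Since $\lambda$ is $O(1/D)$-Lipschitz, the last assertion follows. □

**Theorem 3.1** *Under (A1), with all quantities taken for $\rho=\rho_k$ and $\delta=2^{-k}$,*

$$E(x^k)=O\Big(HD\big(\omega(\delta D)+\delta B\big)+\delta D\Big). \tag{12}$$

*Proof* For $m=0$ this is (9), so let $m\ge1$. If $Ay=Ax^k$, the first part of (11) gives $\eta=O(\delta D)$ at $s=s^k$. The second part then bounds $g(x^k)$ as required.

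For each $i$, the complete simplex found in Step 3 has a vertex at which $d_i$ is maximal, and hence nonnegative. Thus $d_i(s^k)\ge-O(\theta)$ for all $i$. These numbers sum to zero, so $\|d(s^k)\|=O(\theta)$ and $\|s^k-\tau(s^k)\|=O(D\theta)$.

Since $\tau(s^k)\in S$, also $\|P_S(s^k)-\tau(s^k)\|=O(D\theta)$. By (10) and (11),

$$\|Ar(x^k)\|=\|Az(s^k)-\tau(s^k)\|=O(\delta D+\omega(\delta D)).$$

As $HD\ge1$, this gives (12). □

## 4. Convergence analysis

We begin with the cost of one iteration.

**Theorem 4.1** *The number of evaluations of $F$ in iteration $k$ is*

$$O\big(n^2(k+\log n)^3\big)\quad\text{if }m\le1,$$

$$O\big(4^{k(m-1)}+2^{k(m-1)}n^2(k+\log n)^2\big)\quad\text{if }m\ge2.$$

*Proof* By Lemma 3.1, one call of $\mathcal M$ costs $O(n^2(k+\log n)^2)$ evaluations. This settles $m=0$.

For $m\ge1$, Step 3 inspects at most $2^m$ regions of each level $j\le2k$. The boundary of such a region lies in $O(1)$ hyperplanes of the form $t_i=\text{const}$ or $t_i=t_{i+1}$, inside a cube of side $2^{-j}$. It therefore contains $O(2^{(2k-j)(m-1)})$ vertices of $\mathcal T_{N^2}$, and it meets $O((1+2^{k-j})^{m-1})$ simplices of $\mathcal T_N$.

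Now sum over $j$. For $m=1$ we need $O(k)$ labels and $O(k)$ calls of $\mathcal M$. For $m\ge2$ we need $O(4^{k(m-1)})$ labels and $O(2^{k(m-1)})$ calls. Once $z$ is known, a label costs one evaluation, as does Step 4. □

The next lemma is used for convergence of the whole sequence when $m\ge1$.

**Lemma 4.1** *Let $m\ge1$ and $\rho_1\ge2R$. If the boundary of a region $\Gamma$ does not meet $A\Omega^*$, then the parity of $\Gamma$ is the same in all sufficiently late iterations.*

*Proof* By Lemma 2.2, the box $K$ never changes, and every solution of VI$(F,K)$ belongs to $\Omega^*$. Write $z_k,d_k$ for the maps of iteration $k$. For $a\in[0,1]$, define $d_{k,l,a}$ by (10) with $z=(1-a)z_k+az_l$.

We claim that $\|d_{k,l,a}\|$ has a positive lower bound on $\partial\Gamma$, uniformly in $a$ and in large $k,l$. Otherwise, along a sequence with $k,l\to\infty$, we have

$$s\to\bar s\in\partial\Gamma,\qquad z(s)\to\bar z,\qquad\tau(s)\to\bar s.$$

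Then $\bar s\in S$. The estimates (11) pass to convex combinations, and in the limit they give $A\bar z=\bar s$ and $g(\bar z)=0$. Also $Ar(\bar z)=A\bar z-\bar s=0$. By Lemma 2.1, $\bar z\in\Omega^*$. This contradicts $A\bar z\in\partial\Gamma$ and proves the claim.

Regard $d_k$ as a map into the $m$-dimensional space $\{d:\sum_id_i=0\}$. By the claim and homotopy invariance, its Brouwer degree on the interior of $\Gamma$, with respect to $0$, is independent of large $k$.

Let $\ell_k$ be affine on the simplices of $\mathcal T_{N^2}$ and send a vertex with label $i$ to $e_i-(1,\dots,1)^T/(m+1)$. Its zeros are exactly the barycentres of the complete simplices, and they are nondegenerate. Thus its degree modulo $2$ is the parity of $\Gamma$.

A vertex $v\in\partial\Gamma$ with label $i$ satisfies $(d_k)_i(v)\ge\|d_k(v)\|/(2m)$. By the claim and Lemma 3.2, for large $k$ we have $(d_k)_i>0$ on all simplices containing $v$. Hence $d_k^T\ell_k>0$ on $\partial\Gamma$, and $d_k$ and $\ell_k$ have the same degree. □

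We can now prove the main result.

**Theorem 4.2** *Assume (A1) and (A2), and put $\bar R=\max\{\rho_1,4R\}$.*

*(a) The iterates lie in $[0,\bar R]^n$ and $\min(x^k,F(x^k))\to0$. Every cluster point solves VI$(F,R^n_+)$.*

*(b) If $m=0$, the sequence $\{x^k\}$ converges to a solution.*

*(c) Suppose that $m\ge1$, $\rho_1\ge2R$, $\Omega^*$ is countable, and $A$ is one-to-one on $\Omega^*$. Then $\{x^k\}$ converges to a solution for almost every translate of $\Sigma_0$ whose interior contains the closed unit ball.*

*(d) Suppose that $F$ is $L$-Lipschitz on $[0,\bar R]^n$. There is $C\ge2$, bounded for fixed $m$ and $\Sigma_0$ by a polynomial in $n,H,L,\|F(0)\|,\bar R$, such that the following holds for $0<\varepsilon<1$.*

* *If $m\le1$, an iterate with $\|\min(x^k,F(x^k))\|\le\varepsilon$ is reached within $O(n^2\log^4(C/\varepsilon))$ evaluations.*
* *If $m\ge2$, an iterate satisfying (7) and $E(x^k)\le\varepsilon$ is reached within $O((C/\varepsilon)^{2(m-1)})$ evaluations. An iterate with $\|\min(x^k,F(x^k))\|\le\varepsilon$ is reached within $O((C/\varepsilon)^{4(m-1)})$ evaluations.*

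*Proof* (a) By Lemma 2.2, the radius is doubled only while it is below $2R$. So $\rho_k\le\bar R$, and (7) fails in at most $\log_2\bar R$ iterations. From some iteration on, $K$ is fixed and (7) holds. Theorem 3.1 gives $E(x^k)\to0$, and Lemmas 2.1 and 2.2 give the assertion.

(b) Let $K$ be the final box. By Lemma 2.1, the solution set of VI$(F,K)$ is $\{x\in K:g(x)\le0\}$, which is closed and convex when $m=0$. Let $\bar x$ be its point of least norm. Every cluster point of $\{x^k\}$ belongs to this set, and by Lemma 3.1 has norm at most $\|\bar x\|$. Thus $x^k\to\bar x$, and $\bar x\in\Omega^*$ by (a).

(c) The set $A\Omega^*$ is countable, and the boundaries of all regions together form a null set. For almost every translate, therefore, no such boundary meets $A\Omega^*$. By Lemma 4.1 and induction on $j$, the region chosen at level $j$ in Step 3 is eventually independent of $k$. Hence $\{s^k\}$ converges, and so does $\{Ax^k\}$ by (11). All cluster points of $\{x^k\}$ are then solutions with the same image under $A$, so there is only one.

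(d) Theorem 3.1 and Lemmas 2.1 and 2.2 give a polynomially bounded $C_0\ge1$ such that, whenever (7) holds,

$$E(x^k)\le C_02^{-k},\qquad\|\min(x^k,F(x^k))\|\le C_02^{-k/2}.$$

Among any $\lfloor\log_2\bar R\rfloor+1$ consecutive iterations, one satisfies (7). The two accuracy requirements are therefore met at indices with $2^k\le2\bar RC_0/\varepsilon$ and $2^k\le2\bar R(C_0/\varepsilon)^2$, respectively. Take $C=2n^2\bar RC_0$ and sum the bounds of Theorem 4.1 up to these indices. □

## 5. Lower bounds

A *deterministic method* chooses its evaluation points and its outputs as functions of the values of $F$ already received. We use the following result of Chen and Deng [7], which sharpens that of Hirsch et al. [10].

*For each $m\ge2$ there are $\Lambda,c_0>0$ with the following property. For small $\eta>0$, a deterministic method that finds $t$ with $\|G(t)-t\|_\infty\le\eta$ for every $\Lambda$-Lipschitz self-map $G$ of a unit $m$-cube needs at least $c_0\eta^{-(m-1)}$ evaluations in the worst case.*

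The next theorem shows that the monotone variables double this exponent.

**Theorem 5.1** *Let $m\ge2$, $n\ge3m$ and $\rho\ge4$, and let $A$ select the last $m$ coordinates. There are $L,c_1>0$, depending only on $n$ and $m$, such that the following holds for small $\varepsilon>0$.*

*Consider the $L$-Lipschitz maps $F$ with $\|F(0)\|\le L$ that are monotone on the fibres of $A$ and satisfy (A2) with $u=0$, $R=4n$. A deterministic method that finds $x\in K$ with $E(x)\le\varepsilon$ for all these maps needs at least $c_1\varepsilon^{-2(m-1)}$ evaluations in the worst case. The same holds for finding $x\ge0$ with $\|\min(x,F(x))\|\le\varepsilon$.*

*Proof* Put $J=1/(64\varepsilon)$ and assume $J\ge4$. Let $G$ be a $\Lambda$-Lipschitz self-map of $[1,2]^m$, extended to $R^m$ by composing it with the projection onto this cube. Write $x=(y,s)$ with $s\in R^m_+$. Regard the first $2m$ coordinates of $y$ as complex numbers $y^{(1)},\dots,y^{(m)}$.

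*Construction.* Let $\gamma(s)\in[0,2]^{n-m}$ have complex entries $1+\mathrm i+e^{\mathrm iJs_j}$, $j=1,\dots,m$, and remaining coordinates zero. Where $\|y-\gamma(s)\|<1$, define

$$t_j(y,s)=s_j+\frac1J\operatorname{Arg}\big((y^{(j)}-1-\mathrm i)e^{-\mathrm iJs_j}\big).$$

Where $\|y-\gamma(s)\|\le1/2$, we have

$$\nabla_st_j=0,\qquad\|\nabla_yt_j\|\le2/J,\qquad|t_j-s_j|\le1/J. \tag{13}$$

Let $\chi=\min\{1,(2-4\|y-\gamma(s)\|)_+\}$, and let $\Pi$ be the projection onto $[-1/J,1/J]^m$. Define $F=(F_y,F_s)$ by

$$F_y=\frac{y-\gamma(s)}J+(y-2)_+,\qquad F_s=\chi\,\Pi\big(J(t-G(t))\big)+(s-3)_+.$$

Here constants are subtracted componentwise, and the product is zero where $\chi=0$. One evaluation of $F$ needs at most one evaluation of $G$.

The map $F_y$ is monotone in $y$ and is Lipschitz uniformly in $J$. On the support of $\chi$, the factor $\Pi(J(t-G(t)))$ has size $O(1/J)$, and by (13) it has local Lipschitz constant $O(1)$. The factor $\chi$ is $O(J)$-Lipschitz. Thus the Lipschitz constant of $F$ is bounded independently of $J$ and $G$, and so is $\|F(0)\|$.

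Each coordinate satisfies $x_jF_j(x)\ge x_j((x_j-3)_+-1/2)$. The right side is always at least $-3/2$, and it exceeds $2n$ when $x_j>4n$. Hence (A2) holds with $u=0$ and $R=4n$.

*Recovering a fixed point.* If $E(y,s)\le\varepsilon$, testing $g$ at the point $((y+\gamma(s))/2,s)$ gives $\|y-\gamma(s)\|^2/(4J)\le\varepsilon$. If instead the natural residual has norm at most $\varepsilon$, use the inequality

$$|\min(y_j,(F_y)_j)|\ge|y_j-\gamma_j(s)|/J.$$

In both cases $\|y-\gamma(s)\|\le1/4$, so $\chi=1$.

If $s_j<1/2$, then (13) gives $(F_s)_j=-1/J$. If $s_j>5/2$, it gives $(F_s)_j\ge1/J$. Either possibility makes the corresponding component of both $r(x)$ and $\min(x,F(x))$ at least $1/J>\varepsilon$ in absolute value. Hence $s_j\in[1/2,5/2]$, where this component equals $(F_s)_j$.

It follows that $|(F_s)_j|\le\varepsilon<1/J$ for all $j$, and therefore

$$\|t-G(t)\|_\infty\le\varepsilon/J=64\varepsilon^2.$$

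The projection of $t$ onto $[1,2]^m$ satisfies the same bound. The result of Chen and Deng with $\eta=64\varepsilon^2$ completes the proof. □

With $\rho_1=\rho=8n$, our method keeps the same box on this class. So the exponent $2(m-1)$ in Theorem 4.2(d) is optimal. We next show that part (b) does not extend to $m=1$, whatever deterministic method is used.

**Theorem 5.2** *Let $n=2$ and $A=(0,1)$. No deterministic method, making finitely many evaluations between consecutive iterates, converges to a solution for every $F$ satisfying (A1) and (A2).*

*Proof* We adapt the familiar example of a function with a plateau, whose zeros cannot be selected continuously under vertical shifts. By adding unused evaluations, we may assume that the method makes at least one between consecutive iterates. We construct

$$F(y,s)=\big(\varphi(y),\ (s-3)_+-(2-s)_++b(y)\big)$$

while the method runs. Put $I_0=[1,2]$. Let $\varphi(y)=y-2$ on $[0,1]$ and $\varphi(y)=y-1$ on $[2,\infty)$, and let $b=1/2$ on both sets.

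When the $j$th evaluation is requested at $(y,s)$, choose a closed interval $I_j\subset\operatorname{int}I_{j-1}$ that misses $y$ and has positive length at most $2^{-j}$. Set $\varphi=-2^{-j}$ at its left end, $\varphi=2^{-j}$ at its right end, and $b=b_j$ at both ends. Interpolate linearly on $I_{j-1}\setminus I_j$. This determines the requested value.

The numbers $b_j$ are chosen in phases $p=0,1,\dots$. During phase $p$, take $b_j=(-1)^p2^{-p-1}$. An even phase ends when a new iterate has $s<9/4$. An odd phase ends when a new iterate has $s>11/4$.

The intervals shrink to a point $y^*$, and $\{b_j\}$ converges whether or not all phases end. Put $\varphi(y^*)=0$ and $b(y^*)=\lim b_j$. Then $F$ is continuous and $\varphi$ is increasing, so (A1) holds. Also (A2) holds with $u=0$ and $R=10$.

If all phases end, the iterates do not converge. If an even phase never ends, the unique solution has $s<2$, while all late iterates have $s\ge9/4$. If an odd phase never ends, the unique solution has $s>3$, while all late iterates have $s\le11/4$. In each case the method fails. □

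### 5.1. Comparison with other methods

(1) The LQP iteration of [4] is not adequate for $m=1$. With $X=x_1-1$ and $Y=x_2-1$, let

$$F(x)=\big(Y+(X-1)_+,\ -X-Y+Y^3\big).$$

Then (A1) holds with $A=(0,1)$, and the unique solution is $x^*=(1,1)$. The identity

$$F(x)^T(x-x^*)=X(X-1)_++Y^4-Y^2$$

shows that (A2) holds and that there is no Minty point.

With exact predictors near $x^*$ and a constant proximal parameter $\beta$, the iteration of [4] has Jacobian $I-a\beta\nabla F(x^*)+O(\beta^2)$ at $x^*$. Here $a=(1-a_1)\gamma/(1+\mu)^2>0$, in the notation of that paper. The eigenvalues of $\nabla F(x^*)$ are $(-1\pm\mathrm i\sqrt3)/2$, so $x^*$ is a repelling fixed point for small $\beta$. Our iterates converge to $x^*$ by Theorem 4.2(a).

(2) The procedure $\mathcal M$ builds on the centre-of-gravity method of Levin and Newman (see [16]). Using a predictor to obtain a strict cut, so that a volume argument applies, is the idea of [2]. Their single descent step detects a small residual. Our inner search instead certifies the dual gap bound (9), which is preserved under the interpolation in Step 2. For monotone operators, cutting plane bounds on the dual gap are known [15].

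(3) The piecewise affine interpolation in Step 2 goes back to Kakutani's proof of his fixed point theorem [12]. Locating a fixed point by subdivision and a boundary count is the approach of [7, 10]. Using two meshes confines the fibre problems to the coarser one.

## 6. Concluding remarks

Under (A2), pseudomonotonicity on the fibres of a known linear map of fixed rank $m$ suffices to solve a locally Lipschitz complementarity problem with a number of evaluations polynomial in the dimension and in the data of Theorem 4.2(d). The dependence on $1/\varepsilon$ is polylogarithmic for $m\le1$. For $m\ge2$ and $n\ge3m$, its worst-case order for the merit function $E$ is exactly $\varepsilon^{-2(m-1)}$ among deterministic methods.

Three questions remain open. For the natural residual and $m\ge2$, we have only placed the optimal exponent between $2(m-1)$ and $4(m-1)$. For $m=1$, we have not determined the best powers of $n$ and of the logarithm. We also do not know what is possible when $A$ is not given.
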